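# When Tractable Continuous Costs Must Be Convex or Submodular

Claude

*Autonomous unpublished manuscript*

Fix a collection of continuous cost functions of scalar variables, and consider minimizing nonnegative weighted sums of them subject to bounds on the variables. Assume that near every level a variable can be pushed up, can be pushed down, and is a strict complement or a strict substitute of another variable. Assume also that the collection does not split into noninteracting parts. We prove that either a change of scale makes all the functions convex, or a reversal of some axes makes them all submodular, or the problem is NP-hard even to approximate. The first two cases are exactly those in which the basic linear programming relaxation is always exact. No differentiability is assumed.

---

TOPKIS [19] closes his study of submodular functions by observing that they behave in several ways like convex functions. For example, both properties survive addition and minimization. Both have since become standard grounds for solving large problems to global optimality. We ask whether any third property can serve this purpose for continuous decisions, and we show that under local nondegeneracy conditions none can.

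The problems considered have the form

$$\min \sum_k c_k f_k(x^{(k)}),\qquad l_j\le x_j\le r_j\quad (j=1,\dots,n), \tag{1}$$

where $c_k\ge0$, each $x^{(k)}$ is a list of some of the scalar variables $x_j$, and each $f_k$ belongs to a fixed collection $\mathcal F$ of continuous functions. The collection describes the available activities, and (1) describes a system assembled from them. The *relaxation* of (1) chooses a probability distribution on $[l_j,r_j]$ for each variable and, separately for each $k$, a joint distribution of the variables in $x^{(k)}$ with these marginals. It minimizes the expected cost. Its dual coordinates the activities by nonlinear prices on single variables.

As an example, let the variables lie in $[1,2]$ and let $\mathcal F$ consist of $xy$ and $1/x$. The function $xy$ is neither convex nor submodular. Nevertheless (1) is easy, because both functions are convex in the logarithms of the variables, as in geometric programming [6]. A classification must therefore discover a scale that is not part of the data. If $-x$ is added to this collection, no suitable scale exists, and our results show that (1) becomes NP-hard.

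Section 1 states the conditions on $\mathcal F$ and introduces switches, which are intervals on which a continuous variable can be made to act as a binary one. Section 2 shows that an absence of switches forces the costs to be differences of convex functions. Section 3 goes on to construct one scale for each type of variable in which all the costs are convex.

Section 4 treats the opposite case. One switch produces switches in every interval, and then either the costs are submodular after reversing some axes or they can simulate the maximum cut problem. Section 5 combines these results into the main theorems and shows that the two local conditions cannot be omitted.

Section 6 considers classes of functions that contain the affine functions, are independent of origins and units, and are closed under addition, minimization, substitution, restriction and limits. Exactly three proper classes of this kind are maximal.

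The favorable side of the classification is known. Lovász [13] and Bach [1] related submodular minimization to convex optimization. Wald and Globerson [21] and Ruozzi [16] proved exactness of the relaxation for convex costs, and [16] also treats submodular costs. Our contribution is the converse.

For finite sets of levels, Cohen, Cooper, Jeavons and Krokhin [4] proved a maximality result for submodular costs. Kolmogorov and Živný [11] classified the collections containing all functions of one variable. Thapper and Živný [18] proved that every collection of finite-valued costs either has an exact relaxation or is NP-hard, and in their setting there are many other tractable classes. These theorems cannot be transferred by discretization, since a convex problem restricted to a grid may be NP-hard. For infinite sets of levels, Bodirsky, Mamino and Viola [3] proved maximal tractability of submodularity among piecewise linear homogeneous costs. Bodirsky, Jonsson and von Oertzen [2] showed that a form of convexity is necessary for tractable semialgebraic extensions of linear programming. Those two results start from a large tractable class and examine its extensions. Here no such class is assumed to be present.

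## 1. DEFINITIONS, CONDITIONS, AND BACKGROUND

We are given a set of *types*. Each type has an interval of *levels*, and levels of different types are regarded as distinct. Intervals are compact and nondegenerate unless stated otherwise, and neighborhoods of a level are relative to the interval of its type. The reader may keep in mind the case of a single type.

A *term* is a member of $\mathcal F$. It is a continuous real-valued function of finitely many arguments, each ranging over the levels of a specified type. The collection may be infinite. A *program* is a problem (1) in which each variable has a type and is used only for arguments of that type. Variables may be repeated, and $l_j=r_j$ is allowed. The *total weight* is $\sum_k c_k$. A *section* is a function obtained from a term by fixing all but one or two arguments.

For a function $g$ of two variables and intervals $S=[a,b]$ and $S'=[c,d]$, put

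$$\Delta g(S,S')=g(a,c)+g(b,d)-g(a,d)-g(b,c).$$

Then $g$ has *antitone differences* if $\Delta g\le0$ always. It has *strictly antitone* (*strictly isotone*) *differences* if $\Delta g<0$ ($\Delta g>0$) always. A function $f$ on a box is *submodular* if $f(x\wedge y)+f(x\vee y)\le f(x)+f(y)$. By Theorems 3.1 and 3.2 of [19], this holds if and only if $f$ has antitone differences in each pair of variables.

The following conditions are assumed in Sections 1 through 5.

**(A)** Each level has a neighborhood on which some section of one variable is strictly isotone and another is strictly antitone.

**(B)** Each level has a neighborhood $U$ such that, for some interval $U'$, some section of two variables has strictly antitone or strictly isotone differences on $U\times U'$.

**(C)** Call two types *linked* if some section $g$ with arguments of these types has $\Delta g\not\equiv0$. The graph of links is connected.

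Condition (A) holds if $x$ and $-x$ are terms for each type. For twice continuously differentiable terms, (B) holds at the level $a$ if $\partial_i\partial_jf(x)\ne0$ for some term $f$, some $i\ne j$, and some $x$ with $x_i=a$. Condition (C) is automatic for one type. When it fails, every term is a sum of functions belonging to the separate components of the graph, and the components can be studied one at a time.

A *value function* is obtained by minimizing the objective of a program over some of its variables, possibly none. A function on a box is *expressible* if it is a uniform limit of value functions plus constants. Let $\mathcal E$ be the class of expressible functions. Its members are continuous, and it contains the sections. It is closed under the following *basic operations*:

- taking nonnegative linear combinations and adding constants;
- permuting or identifying variables and adding unused ones;
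- restricting to a smaller box or fixing variables;
- minimizing over some variables;
- taking uniform limits.

An interval $[a,b]$ is a *switch* if some $W\in\mathcal E$ on $[a,b]$ vanishes at $a$ and $b$ and is positive between them. An interval containing no switch is *plain*. Recall that a function $w$ of one variable is *quasiconvex* if $w(c)\le\max\{w(p),w(q)\}$ whenever $p<c<q$.

**LEMMA 1.1.** *(i) An expressible function of one variable on a plain interval is quasiconvex. (ii) If $[a,b]$ is a switch and $F(x,z)$ is expressible with $x$ ranging over $[a,b]$, then $\min\{F(a,z),F(b,z)\}$ is expressible.*

*Proof.* If $p<c<q$ and $w(c)>\lambda>\max\{w(p),w(q)\}$, then the closure of the component of $\{w>\lambda\}$ containing $c$ is a switch. This proves (i). As $M\to\infty$, the functions $\min_x[F(x,z)+MW(x)]$ increase to the function in (ii). The convergence is uniform by Dini's theorem. ∎

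An interval is *short* if it lies in one of the neighborhoods in (A). Any two prescribed values at the endpoints of a short interval are taken by an expressible function, namely a constant plus a nonnegative multiple of one of the two sections in (A).

We say that $\mathcal F$ *expresses cuts* if there are a switch $[a,b]$ and a function $G\in\mathcal E$ on $[a,b]^2$ with

$$G(a,b)=G(b,a)=0,\qquad G(a,a)=G(b,b)=1. \tag{2}$$

We use Alexandrov's theorem in the following form [7, Sections 6.3 and 6.4]. At almost every point of its open domain, a convex function has a *second-order expansion*

$$F(x+z)=F(x)+\nabla F(x)\cdot z+\tfrac12z^TH_F(x)z+o(|z|^2).$$

Its distributional second derivatives form a positive semidefinite matrix of Radon measures, whose absolutely continuous part has density $H_F$.

## 2. INTERVALS WITHOUT SWITCHES

**LEMMA 2.1.** *Suppose each interior point of an interval $J$ has a plain neighborhood. Then every expressible function on a subinterval of $J$ is first strictly antitone, then constant, and then strictly isotone, where some of these pieces may be absent. Hence $J$ is plain, and there are a strictly isotone and a strictly antitone expressible function on all of $J$.*

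*Proof.* Let $w$ be such a function, with a local maximum at an interior point $c$. If $w$ is not constant near $c$, choose $p<c<q$ in a short plain neighborhood with $w(p)\le w(c)$ and $w(q)\le w(c)$, one inequality being strict. Adding a small multiple of one of the sections in (A) makes both strict, contrary to Lemma 1.1. It follows that if $w$ attains its maximum over an interval at an interior point, then it is constant on that interval.

The minimizers of $w$ therefore form a possibly degenerate interval $[m,m']$. If $m'<p<q$ and $w(q)\le w(p)$, then $w$ has an interior maximum on $[m',q]$ without being constant there, which is impossible. The argument to the left of $m$ is the same. This proves the asserted shape.

Finally, a section that is strictly isotone near the left endpoint of $J$ must be strictly isotone throughout $J$. Likewise, a section that is strictly antitone near the right endpoint is strictly antitone throughout. ∎

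To *normalize* a plain interval, choose any strictly antitone $v\in\mathcal E$ on it and use $-v$ as the coordinate. In the new coordinate, $-x$ is expressible. We also fix a strictly isotone expressible function on the interval and call it $h$. The same letter is used for every interval.

**LEMMA 2.2.** *Let $F\in\mathcal E$ be defined on a product of normalized plain intervals. (i) If $F$ is isotone, it is convex. In particular, $h$ is convex. (ii) On each compact box in the interior of the domain, $F(x)+C\sum_i h(x_i)$ is convex for some $C\ge0$.*

*Proof.* For (i), first let $F$ have one variable. The slope $p$ of any chord is nonnegative, so $F(x)-px$ is expressible and hence quasiconvex. Thus $F$ lies below the chord.

Now use induction on the number of variables, writing $F=F(x_1,z)$. For each vector $p\ge0$, the function

$$V_p(x_1)=\min_z\,[F(x_1,z)-p\cdot z]$$

is expressible and isotone, and so is convex. By induction, $F(x_1,\cdot)$ is convex. Being isotone, it has a nonnegative subgradient at each interior $z$. At such points,

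$$F(x_1,z)=\max_{p\ge0}\,[V_p(x_1)+p\cdot z].$$

The right side is convex in $(x_1,z)$, and continuity extends convexity to the boundary.

For (ii), let $l_i<l_i'$ be the left endpoints of the $i$th sides of the domain and of the smaller box. Choose $C$ so large that, for every $i$, moving $x_i$ from $l_i$ to $l_i'$ strictly increases $F+Ch(x_i)$ whatever the other variables are. Quasiconvexity then makes this function isotone in $x_i$ for $x_i\ge l_i'$. Apply (i). ∎

Debreu and Koopmans [5] found a related phenomenon, in which quasiconvexity of a separable sum forces convexity properties on its summands. Lemma 2.2 also shows that switches spread from one variable to another.

**LEMMA 2.3.** *Let $[a,b]$ be a short switch and let $g\in\mathcal E$ be defined on $[a,b]\times J$. If $\delta=g(b,\cdot)-g(a,\cdot)$ is not constant, then $J$ contains a switch.*

*Proof.* Suppose $J$ is plain, and normalize it. By Lemma 2.2, $g(a,\cdot)$ and $g(b,\cdot)$ are locally differences of convex functions in its interior. They are thus locally Lipschitz, and there is an interior point $e$ at which they and $h$ are differentiable and $\delta'(e)\ne0$. Since the switch is short, Lemma 1.1 shows that

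$$w(y)=\min\{g(a,y),\ g(b,y)-\delta(e)\}$$

is expressible. Its right derivative at $e$ is smaller than its left derivative. No function $w+Ch$ is then convex near $e$, contrary to Lemma 2.2. ∎

## 3. CONSTRUCTING A CONVEX SCALE

A *scale* for a type is a continuous strictly isotone function $\varphi$ on its levels. The collection $\mathcal F$ is *convex after rescaling* if one can choose one scale for each type so that every term is a convex function of the variables $\varphi(x_i)$.

In this section we suppose that there are no switches, and we normalize the interval of each type. An interior level is *regular* if $h$ has a second-order expansion there. At such a level $h'>0$ and $h''\ge0$. An interior point $x$ of the domain of $F\in\mathcal E$ is *regular* if its coordinates are regular and $F$ has a second-order expansion at $x$. By Lemma 2.2, almost every point is regular.

**LEMMA 3.1.** *If $x$ is a regular point of $F\in\mathcal E$ and $\nabla F(x)=0$, then $H_F(x)$ is positive semidefinite.*

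*Proof.* Suppose not. By fixing variables, we may assume that all proper principal submatrices of $H=H_F(x)$ are positive semidefinite. Choose $z$ with $z^THz<0$. Every component of $z$ is then nonzero. Restrict the $i$th variable to lie within $\eta|z_i|$ of $x_i$, and minimize over all variables but the first. The resulting function $V$ satisfies

$$V(x_1)\ge F(x)-o(\eta^2),\qquad V(x_1\pm\eta z_1)\le F(x)+\tfrac12\eta^2z^THz+o(\eta^2).$$

For small $\eta$ it is not quasiconvex, contrary to Lemma 1.1. ∎

If the scales were smooth and $\gamma=\varphi''/\varphi'$, convexity of $F$ after rescaling would read

$$z^TH_F(x)z\ \ge\ \sum_i\gamma(x_i)\,\partial_iF(x)\,z_i^2\qquad\text{for all }z. \tag{3}$$

This is the usual criterion for geodesic convexity [15]. It is linear in $\gamma$, and we now solve it. An obstruction to solving it will be converted into a single function that violates Lemma 3.1. The conversion averages over a Følner set [8] of magnifications of $z$.

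**LEMMA 3.2.** *There is a function $\gamma$ on the regular levels, with $0\le\gamma\le h''/h'$, such that (3) holds for every $F\in\mathcal E$ at every regular point.*

*Proof.* The stated bounds are the instances of (3) for $-x$ and $h$. By compactness of a product of intervals, it suffices to solve any finite set of instances $(F_k,x^k,z^k)$. Suppose such a set has no solution. By Farkas' lemma there are $\lambda_k\ge0$ such that

$$Q=\sum_k\lambda_k(z^k)^TH_{F_k}(x^k)z^k<0$$

and, with $b_{ki}=\lambda_k\,\partial_iF_k(x^k)(z_i^k)^2$,

$$\sum_{(k,i):\,x_i^k=a}b_{ki}=0\qquad\text{for each level }a. \tag{4}$$

The nonzero numbers $z_i^k$ generate a finitely generated abelian group under multiplication. Given $\epsilon>0$, this group has a nonempty finite subset $A$ such that $z_i^kA$ and $A$ differ in at most $\epsilon|A|$ elements for every nonzero $z_i^k$. To obtain one, write the group as the product of a finite group and $\mathbb Z^r$, and take the finite group times a large cube.

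Introduce one variable for each distinct pair $(a,\zeta)=(x_i^k,sz_i^k)$ with $s\in A$ and $z_i^k\ne0$. Let it range over a small interval centered at $a$. For each $k$ and each $s\in A$, take a copy of $F_k$ with weight $\lambda_ks^{-2}/|A|$. Its $i$th argument is the variable $(x_i^k,sz_i^k)$ if $z_i^k\ne0$, and is fixed at $x_i^k$ otherwise. Let $\Phi\in\mathcal E$ be the sum of these weighted copies.

Consider the point at which each variable $(a,\zeta)$ equals $a$, and the direction in which that variable has component $\zeta$. The quadratic form of $H_\Phi$ at this point and in this direction equals $Q$. The partial derivative $p_{a\zeta}$ of $\Phi$ with respect to the variable $(a,\zeta)$ satisfies

$$\zeta^2p_{a\zeta}=\frac1{|A|}\sum_{(k,i):\,x_i^k=a}b_{ki}\,\mathbf 1[\zeta\in z_i^kA].$$

By (4), we may subtract $\mathbf 1[\zeta\in A]$ from each indicator. Therefore

$$\sum_{a,\zeta}\zeta^2|p_{a\zeta}|\le\epsilon\sum_{k,i}|b_{ki}|.$$

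Cancel each partial derivative by adding a function of the corresponding variable: add $-p_{a\zeta}x$ if $p_{a\zeta}>0$, and add $|p_{a\zeta}|h(x)/h'(a)$ if $p_{a\zeta}<0$. The result is expressible and has zero gradient. Its quadratic form in the chosen direction is at most

$$Q+\epsilon\Big(\sum_{k,i}|b_{ki}|\Big)\max_{k,i}\frac{h''(x_i^k)}{h'(x_i^k)}.$$

This is negative for small $\epsilon$, contrary to Lemma 3.1. ∎

The function just obtained need not be measurable.

**LEMMA 3.3.** *There is a measurable function $\gamma^*$, with $0\le\gamma^*\le h''/h'$ almost everywhere, such that for each $F\in\mathcal E$ the inequality (3) holds with $\gamma^*$ at almost every $x$.*

*Proof.* On each type, let $\gamma^*$ be a measurable cover of $\gamma$ [20, Lemma 1.2.1]. Thus $\gamma^*$ is measurable, $\gamma^*\ge\gamma$, and $\gamma^*$ is almost everywhere at most any other measurable majorant. This gives the bounds.

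For $\epsilon>0$, the set $B_\epsilon=\{\gamma>\gamma^*-\epsilon\}$ meets every measurable set of positive measure, since otherwise $\gamma^*$ could be lowered on such a set. By Fubini's theorem, choosing one coordinate at a time, every Borel set of positive measure in a box contains a point with all coordinates in $B_\epsilon$.

Suppose (3) with $\gamma^*$ fails for $F$ on a set of positive measure. Then there are a rational vector $z$, a number $\epsilon>0$, and a Borel set of regular points of positive measure on which the right side exceeds the left by more than $\epsilon\sum_i|\partial_iF(x)|z_i^2$. At a point of this set with all coordinates in $B_\epsilon$, (3) fails for $\gamma$, which is a contradiction. ∎

Inequalities that hold almost everywhere do not control kinks or other singular parts of second derivatives. The next lemma reduces the control of these parts to one variable.

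**LEMMA 3.4.** *Let $g$ be defined on an open box and be convex in each variable separately. Suppose $G(y)=g(y)+\sum_ik_i(y_i)$ is convex for some convex functions $k_i$, and $H_g$ is positive semidefinite almost everywhere. Then $g$ is convex.*

*Proof.* Write $D_{ij}$ for distributional second derivatives. Those of $g$ and $G$ are Radon measures and agree for $i\ne j$. Choose a Borel null set $N$ carrying the singular parts of all the measures $k_i''$. Put $Z_i=\{y:y_i\in N\}$ and $Z=\bigcup_iZ_i$.

The measures $D_{jj}g$ and $D_{jj}G$ are obtained by integrating the second derivative measures in $y_j$ against Lebesgue measure in the other variables. Hence they are nonnegative, and they vanish on $Z_i$ for $i\ne j$. Since $D^2G$ is positive semidefinite, all its off-diagonal entries vanish on Borel subsets of each $Z_i$. On $Z$, therefore, $D^2g$ is diagonal with nonnegative entries.

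Off $Z$, the difference $D^2G-D^2g$ is absolutely continuous. There the singular part of $D^2g$ equals that of $D^2G$ and is positive semidefinite. Its absolutely continuous part is positive semidefinite by hypothesis. Thus $D^2g$ is positive semidefinite. The mollifications of $g$ are convex, and so is $g$. ∎

**THEOREM 3.1.** *If (A) holds and there are no switches, then $\mathcal F$ is convex after rescaling.*

*Proof.* We first construct the scale for one type. In this construction primes denote right derivatives, and measures are taken on the interiors of intervals.

Let $u$ be a strictly isotone and $v$ a strictly antitone expressible function, each on some subinterval. By Lemma 2.2, $u$ is convex, so $m_u=d\log u'$ is a nonnegative Radon measure. Applying the same lemma with $-v$ as the coordinate shows that $u$ is a convex function of $-v$ wherever both are defined. In particular, $-v$ is a strictly isotone concave function of $h$. Thus $|v'|$ is positive and $m_v=d\log|v'|$ is a signed Radon measure. Moreover, $u'/|v'|$ is isotone, so $m_v\le m_u$ on the common domain.

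Extend the positive parts of all the measures $m_v$ by zero. They are bounded above by $m_h$, so they have a least upper bound $m$, obtained from the essential supremum of their densities with respect to $m_h$. We have $m_v\le m$ and $m\le m_u$ on the respective domains of all such $v$ and $u$. Let $m^s$ be the part of $m$ that is singular with respect to Lebesgue measure, and put

$$\Gamma=\gamma^*dx+m^s.$$

Then, on the respective domains,

$$m_v\le\Gamma\qquad\text{and}\qquad\Gamma\le m_u. \tag{5}$$

For the singular parts this follows from the choice of $m$. For the absolutely continuous parts it says that $v''/v'\le\gamma^*$ and $\gamma^*\le u''/u'$ almost everywhere, which follows from Lemma 3.3.

Define $\varphi$ on the interior levels by $d\log\varphi'=\Gamma$. By (5), every strictly monotone expressible function is convex as a function of $\varphi$. The cases of $-x$ and $h$ show that $\varphi$ is convex in $x$ and concave in $h$. Hence it is bounded below and above, and it extends to a scale on the closed interval. By the shape given in Lemma 2.1, every expressible function of one variable is convex in $\varphi$.

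Do this for every type, and write $\psi=\varphi^{-1}$. For a term $f$, let

$$g(y)=f(\psi(y_1),\dots,\psi(y_n)).$$

We have shown that $g$ is convex in each variable. We verify the other hypotheses of Lemma 3.4 on any open box whose closure lies in the interior of the domain.

By Lemma 2.2, applied on a slightly larger box, $f+C\sum_i h(x_i)$ is convex and Lipschitz for some $C\ge0$. Subtracting $C'\sum_i x_i$ for large $C'$ makes it antitone as well. A convex antitone function of the concave functions $\psi(y_i)$ is convex. Hence $g+\sum_i k_i(y_i)$ is convex, where each $k_i=C\,h\circ\psi-C'\psi$ is convex.

Finally, $\psi$ is locally bi-Lipschitz in the interior and $\psi''=-\gamma^*(\psi)(\psi')^2$ almost everywhere. Composing second-order expansions gives, for almost every $y$,

$$\zeta^TH_g(y)\zeta=z^TH_f(x)z-\sum_i\gamma^*(x_i)\,\partial_if(x)\,z_i^2,$$

where $x_i=\psi(y_i)$ and $z_i=\psi'(y_i)\zeta_i$. This is nonnegative by Lemma 3.3. Lemma 3.4 makes $g$ convex in the interior, and continuity completes the proof. ∎

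## 4. SWITCHES AND SUBMODULARITY

Switches will reveal the signs of $\Delta g$ only on particular rectangles. To pass to all rectangles we need the following lemma. It is false for an arbitrary continuous function $\theta$ and an arbitrary dense family of intervals, as the negative of the Cantor function shows. Its proof follows optimal solutions as a parameter changes. The use of perturbations to recover monotone differences from monotone solutions is in the spirit of Milgrom and Shannon [14].

**LEMMA 4.1.** *Let $J$ be a short interval every subinterval of which contains a switch. Let $w_0,w_1\in\mathcal E$ be defined on $J$, and put $\theta=w_1-w_0$. If $\theta(a)\le\theta(b)$ for every switch $[a,b]\subseteq J$, then $\theta$ is isotone.*

*Proof.* Suppose $p<q$ and $\theta(p)>\theta(q)$. Let $u$ and $v$ be the strictly isotone and strictly antitone sections in (A). Add $\epsilon u$ to $w_1$ and $\epsilon v$ to $w_0$, with $\epsilon>0$ small. We then still have $\theta(p)>\theta(q)$, and

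$$\theta(a)<\theta(b)\qquad\text{for every switch }[a,b]\subseteq J. \tag{6}$$

Put $\sigma=u$ when $t\ge0$ and $\sigma=-v$ when $t<0$. In either case $\sigma$ is strictly isotone. Define

$$M(t,\lambda)=\min_{p\le x\le q}\,[w_0(x)+\lambda\theta(x)+t\sigma(x)],$$

and let $A(t,\lambda)$ be the set of minimizers. For $0\le\lambda\le1$, the function being minimized is expressible. The function $M$ is Lipschitz and is concave on each of the half-planes $t>0$ and $t<0$. There each $x\in A(t,\lambda)$ gives a supergradient $(\sigma(x),\theta(x))$.

For almost every $t$, both $M(\cdot,0)$ and $M(\cdot,1)$ are differentiable. Then $A(t,0)$ and $A(t,1)$ consist of single points $x_0$ and $x_1$, and the derivative of $M(t,1)-M(t,0)$ is $\sigma(x_1)-\sigma(x_0)$. This difference of values lies between $\theta(x_1)$ and $\theta(x_0)$. The minimizers tend to $p$ as $t\to+\infty$ and to $q$ as $t\to-\infty$, so the difference tends to $\theta(p)$ and $\theta(q)$, respectively. Hence $x_0<x_1$ for a set of $t$ of positive measure.

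A concave function of two variables has only countably many points at which its set of supergradients has nonempty interior, because these interiors are disjoint. We may therefore fix $t\ne0$ with $x_0<x_1$ such that, for every $\lambda$, the points $(\sigma(x),\theta(x))$ with $x\in A_\lambda=A(t,\lambda)$ are collinear. On each $A_\lambda$, the function $\theta$ is then either strictly isotone or antitone. For $0\le\lambda\le1$, the closure of a gap in $A_\lambda$ is a switch. So by (6), in the antitone case $A_\lambda$ has no gaps. Also, adding the two optimality inequalities gives

$$\theta(x)\ge\theta(x')\qquad\text{if }\lambda<\lambda',\ x\in A_\lambda,\ x'\in A_{\lambda'}. \tag{7}$$

For $x_0<y<x_1$, let $\lambda(y)$ be the least $\lambda\in[0,1]$ for which $A_\lambda$ contains a point at least $y$. It exists by compactness, it is positive, and it is isotone in $y$. Taking a limit of minimizers as $\lambda$ increases to $\lambda(y)$ gives a point $\xi\le y$ in $A_{\lambda(y)}$. By (7), $\xi$ maximizes $\theta$ on $A_{\lambda(y)}$.

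If $\theta$ is strictly isotone on $A_{\lambda(y)}$, then $\xi$ is the greatest point of that set, so $\xi=y$. Otherwise the set has no gaps, and so contains $y$. In both cases $y\in A_{\lambda(y)}$, and $\theta(y)\ge\theta(y')$ for all $y'\ge y$ in that set. Together with (7), this shows that $\theta$ is antitone between $x_0$ and $x_1$. There is a switch strictly between these points, which contradicts (6). ∎

The collection $\mathcal F$ is *submodular after reversals* if reversing the order of the levels of some types, possibly none, makes every term submodular. With one type, this is ordinary submodularity. The graph in the next proof is modeled on the graph of pairs of labels used for finite domains in [11], and the assignment of signs is Harary's [9].

**THEOREM 4.1.** *If (A), (B) and (C) hold and there is a switch, then $\mathcal F$ expresses cuts or is submodular after reversals.*

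*Proof.* We first show that every interval contains a switch. Let $P$ be the closed set of levels all of whose neighborhoods contain switches. Take a level in $P$, and take intervals $U$ and $U'$ as in (B). There is a short switch in $U$, so by Lemma 2.3 every subinterval of $U'$ contains a switch. Applying that lemma to a short switch in $U'$ shows that every subinterval of $U$ contains a switch. Thus $P$ is open.

Consequently, the interval of each type either lies in $P$ or is disjoint from $P$. In the latter case it is plain by Lemma 2.1. Some type therefore lies in $P$.

Suppose a type lying in $P$ is linked to another by a section $g$. For some $c$ and $d$, the function $\theta=g(\cdot,d)-g(\cdot,c)$ is nonconstant on a short interval. Lemma 4.1, applied to $\theta$ and $-\theta$, gives a short switch $[a,b]$ with $\theta(a)\ne\theta(b)$. By Lemma 2.3, the second type contains a switch, and so it too lies in $P$. By (C), every level is in $P$.

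Now form a graph whose vertices are the short switches, allowing loops and parallel edges. Join $S$ and $S'$ by an edge for each section $g$ with $\Delta g(S,S')\ne0$. Call the edge *odd* if this number is positive and *even* otherwise.

Code the lower and upper endpoints of a switch by $-1$ and $1$. On the corners of $S\times S'$, the function $g$ equals $\frac14\Delta g(S,S')ss'$ plus a function of $s$ and a function of $s'$. The last two can be canceled because the switches are short. An odd edge thus gives an expressible function equal to $(1+ss')/2$ on the corners, and an even edge gives one equal to $(1-ss')/2$.

Suppose a closed walk of length $m$ has an odd number of odd edges. Place separate variables $s_0,\dots,s_m$ along it and add the functions for its edges. Minimize over $s_1,\dots,s_{m-1}\in\{-1,1\}$ by Lemma 1.1. The result is $0$ if $s_0\ne s_m$ and $1$ if $s_0=s_m$. Hence $\mathcal F$ expresses cuts.

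If there is no such walk, the vertices can be given signs that differ across odd edges and agree across even edges. For each level $a$, choose a short neighborhood $U_a$ inside the neighborhood in (B). All switches in $U_a$ have the same sign, because they are joined to one fixed short switch in $U'$ by edges of the same parity. Two of these neighborhoods with overlapping interiors share a switch. This common sign is therefore constant on each type.

Reverse the types whose sign is negative. For every section $g$ and all levels $a,c$ of the appropriate types, we now have $\Delta g(S,S')\le0$ whenever $S\subseteq U_a$ and $S'\subseteq U_c$ are switches. Apply Lemma 4.1 in the first variable to the difference of the values of $g$ at the two endpoints of $S'$. This extends the inequality to every interval $S\subseteq U_a$. A second application extends it to every interval $S'\subseteq U_c$.

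Since $\Delta g$ is additive under subdivision of a rectangle, $\Delta g\le0$ everywhere. Every term thus has antitone differences, and is submodular. ∎

## 5. THE CLASSIFICATION AND ITS CONSEQUENCES

**THEOREM 5.1.** *For a collection $\mathcal F$ of continuous terms satisfying (A), (B) and (C), the following are equivalent.*

*(a) $\mathcal F$ is convex after rescaling or submodular after reversals.*

*(b) Every program has the same optimal value as its relaxation.*

*(c) $\mathcal F$ does not express cuts.*

*Proof.* Theorems 3.1 and 4.1 show that (c) implies (a).

Assume (a), and take a feasible solution of the relaxation with marginals $\mu_j$. In the convex case, put $x_j=\varphi^{-1}(\int\varphi\,d\mu_j)$. This point is feasible, and by Jensen's inequality its cost is at most the expected cost in the relaxation.

In the submodular case, make the reversals and let every $x_j$ be the same uniformly distributed quantile of its marginal $\mu_j$. The inequality of Lorentz [12] and Tchen [17] says that this coupling minimizes the expectation of every continuous submodular function on a box among all couplings with the given marginals. Some feasible point therefore costs no more than the given solution of the relaxation. Point masses give the opposite inequality between the optimal values. Thus (b) holds.

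Finally, suppose $\mathcal F$ expresses cuts. Take $G$ as in (2), and take $W$ for the switch $[a,b]$. Let $\rho$ round each point of $[a,b]$ to a nearest endpoint. Given $\eta>0$, for large $M$ the function $G'(x,y)=G(x,y)+MW(x)+MW(y)$ agrees with $G$ at the corners and satisfies

$$G'(x,y)\ge G(\rho(x),\rho(y))-\eta.$$

Choose a value function $V$ and a constant $C$ with $|V-C-G'|\le\eta$.

Given a graph with $m$ edges, use one variable in $[a,b]$ for each vertex. For each edge, use a copy of the program defining $V$, with its own auxiliary variables. Let $\beta$ be the least number of edges left uncut by a partition of the vertices into two sets. The optimal value $z^*$ of this program satisfies

$$\beta-2\eta m\le z^*-mC\le\beta+\eta m. \tag{8}$$

In the relaxation, each copy can mix equally an optimal solution for $(a,b)$ and one for $(b,a)$. The marginals at the vertices agree, so the relaxation has value at most $mC+\eta m$. For a triangle, $\beta=1$ and $m=3$. Taking $\eta<1/9$ shows that (b) fails. ∎

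**THEOREM 5.2.** *Let $\mathcal F$ satisfy the hypotheses of Theorem 5.1, and consider programs with rational weights and bounds.*

*(i) If (a) fails, there are a finite subcollection and an $\epsilon>0$ for which it is NP-hard to estimate the optimal value to within $\epsilon$ times the total weight.*

*(ii) Suppose (a) holds and $\mathcal F$ is finite. Suppose also that its terms are Lipschitz and can be evaluated at rational points to accuracy $\delta$ in time polynomial in the input length and $1/\delta$. Then a feasible point whose cost is within $\epsilon$ times the total weight of the optimum can be found in time polynomial in the size of the program and $1/\epsilon$.*

*Proof.* For (i), use the preceding construction with $\eta=1/1000$. The program defining $V$ is fixed and has finitely many terms. By uniform continuity, its weights and bounds and the constant $C$ can be replaced by rational numbers while changing $z^*-mC$ by at most $\eta m$ for every graph. The total weight is a fixed multiple of $m$.

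By (8), an estimate of the optimal value to within $\eta m$ gives the size $m-\beta$ of a maximum cut to within $4\eta m$. Since $m-\beta\ge m/2$, the relative error is at most $8\eta$. Håstad [10] proved that approximating this size within any factor less than $17/16$ is NP-hard.

For (ii), normalize the total weight to $1$. Restrict the distributions in the relaxation to $K+1$ equally spaced points between each pair of bounds. This gives a linear program of polynomial size. By Theorem 5.1, its value is at least the optimal value of (1). It is at most the cost of the best grid point, which exceeds that optimal value by $O(1/K)$. Evaluating the terms to accuracy $1/K$ adds an error of the same order.

Now fix the variables one at a time. At each step try all grid values of the next variable, and retain one with the least estimated optimal value. Each step loses $O(1/K)$, so $K$ of order $n/\epsilon$ suffices. ∎

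The algorithm does not need to know the scales, the reversals, or which alternative in (a) holds.

**COROLLARY 5.1.** *Let $f$ be twice continuously differentiable on $[0,1]^n$. Suppose that for each $a\in[0,1]$ there are $i\ne j$ and a point $x$ with $x_i=a$ and $\partial_i\partial_jf(x)\ne0$. If $f$ is neither convex nor submodular, then minimizing a nonnegative weighted sum of copies of $f$ plus a linear function over a box is NP-hard, in the approximate sense of Theorem 5.2.*

*Proof.* Use one type and the terms $f$, $x$ and $-x$. A scale in which both $x$ and $-x$ are convex is affine. Thus (a) fails. ∎

The next corollary gives a sense in which the hypotheses of Topkis's isotonicity theorem are unavoidable. If systems can always be coordinated by the relaxation, then a single gap in the optimal values of a decision forces complementarity everywhere.

**COROLLARY 5.2.** *Assume (A), (B), (C) and (b). If the optimal values of some variable in some program form a disconnected set, then $\mathcal F$ is submodular after reversals. In the resulting orders, every program has a least and a greatest optimal solution, and both are isotone in the bounds.*

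*Proof.* The closure of a gap between optimal values is a switch. By Theorems 5.1 and 4.1, the terms are submodular after reversals. A box is ascending in its bounds in the sense of [19], so Theorem 6.2 of that paper gives the last assertion. ∎

Condition (A) cannot be omitted from Theorem 5.1. Take one type with levels $[0,1]$, and let $\mathcal F$ contain all continuous isotone functions. The lower bounds are optimal both in a program and in its relaxation. The term $xy$ gives (B) and is not submodular, while $\min\{x,1/2\}$ is not convex in any scale.

The theorem can also fail if (B) fails at just one level. Take one type with levels $[-1,1]$ and the terms $x$, $-x$ and $-x^2y^2$. Then (A) holds, and (B) holds except at $0$. Given any marginals, couple the variables so that their squares are at a common quantile. This minimizes the expectation of every term, so (b) holds. Yet $-x^2y^2$ is not submodular, and its section $-x^2$ is not convex in any scale.

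The proofs also use bounds on individual scalar variables throughout. We make no claim for programs without bounds, or for vector variables whose components cannot be used separately.

## 6. PROPERTIES THAT ARE INDEPENDENT OF UNITS

The analogy in [19] concerns preservation of a property rather than computation, and it has a converse in those terms too. Call a class $\mathcal C$ of continuous functions on compact boxes in Euclidean spaces *stable* if it contains the affine functions, is closed under the basic operations of Section 1, and is closed under substitutions $x_i\mapsto\alpha_ix_i+\beta_i$ with $\alpha_i>0$. Conditions (A), (B) and (C) are not assumed here.

The convex functions and the submodular functions form stable classes. So do the functions that are *concave in nonnegative directions*, meaning concave on every segment whose endpoints are ordered. For this third class, closure under minimization follows because an infimum of concave functions is concave.

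**THEOREM 6.1.** *A stable class either contains every continuous function on every compact box, or is contained in one of these three classes.*

*Proof.* Suppose $\mathcal C$ is contained in none of them. If all its functions of one variable were quasiconvex, the proof of Lemma 2.2(i), with $p$ unrestricted in sign, would show that all its members are convex. Hence $\mathcal C$ has a switch, and by a change of origin and unit we may take it to be $[0,1]$.

Let $\mathcal C'$ consist of the uniform limits of members of $\mathcal C$ with some variables restricted to $\{0,1\}$. By the proof of Lemma 1.1, $\mathcal C'$ is closed under minimization over these binary variables. A member with no binary variables belongs to $\mathcal C$.

Convolution with a smooth nonnegative kernel of small support is a uniform limit of nonnegative combinations of translates. It therefore preserves membership in $\mathcal C$ on a slightly smaller box. Since some member is not submodular, there is a smooth $g\in\mathcal C$ of two variables with $\Delta g>0$ on some rectangle. After an affine change in the first variable, there is an interior $e$ with $\partial_2g(1,e)>\partial_2g(0,e)$.

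For binary $s$, the function $g(s,e)$ agrees with an affine function. Thus $\mathcal C'$ contains

$$\frac{g(s,e+\eta y)-g(s,e)}{\eta}-\partial_2g(0,e)\,y$$

for $y$ in any given interval and all small $\eta>0$. Letting $\eta\to0$ shows that $sy\in\mathcal C'$. In particular, products of two binary variables belong to $\mathcal C'$, and so does $(1-\sum_ks_k)^2$. For large $M$,

$$-sy=\min_{s'\in\{0,1\}}\,[s'y-y+M(1-s-s')^2],$$

so $-sy\in\mathcal C'$ as well. Given affine functions $\ell_1,\dots,\ell_m$ on a box, for large $M$ we have

$$\min_k\ell_k(y)=\min_{s\in\{0,1\}^m}\Big[\sum_ks_k\ell_k(y)+M\Big(1-\sum_ks_k\Big)^2\Big].$$

Taking the $\ell_k$ to be tangent planes and passing to the limit shows that $\mathcal C$ contains every smooth concave function.

Some member of $\mathcal C$ is not concave on a segment with ordered endpoints. Fixing, rescaling and identifying variables gives a nonconcave member of one variable. Smooth it to obtain $w\in\mathcal C$ with $w''(e)>0$ at some interior point $e$. The limit of

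$$[w(e+\eta y)-w(e)-\eta w'(e)y]/\eta^2$$

shows that $y^2\in\mathcal C$ on every interval. On a box, every polynomial is a smooth concave function plus a nonnegative multiple of $\sum_iy_i^2$. The Weierstrass approximation theorem completes the proof. ∎

On boxes with sides $[-1,1]$, each of $(x+y)^2$, $x^3$ and $-(x-y)^2$ belongs to exactly one of the three classes, and no two belong to the same one. All three classes are therefore maximal. The third contains $x(1-x)$ and $1-(x-y)^2$ on $[0,1]$ and $[0,1]^2$, so it expresses cuts. Of the three, only the convex and the submodular classes have relaxations that are always exact.
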